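# The Limits of Sound and Complete Neural Network Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network repair method is sound and complete if it returns a network meeting a given specification whenever one exists. We prove that no terminating method of this kind exists for the property format of the ACAS Xu benchmark. Given finitely many rules of the form "on this input box, score $i$ is not the largest" or "on this input box, score $i$ is not the smallest", it is undecidable whether any ReLU network, of any size, satisfies them. We classify this problem for every number $m$ of inputs and $n$ of outputs. It is solvable in polynomial time if $m=1$ or $n\le3$, undecidable if $m\ge4$ and $n\ge5$, and NP-complete otherwise. We give full classifications for ordering constraints and for general polyhedral specifications as well. The latter are undecidable already with two inputs and two outputs. Consequently, the size of a smallest repair has no computable bound, and neither minimality nor locality can be approximated within any factor.

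## 1 Introduction

A deep neural network (DNN) in a safety-critical system has to satisfy a specification on whole regions of its input space. The standard example is the collision avoidance system ACAS Xu, whose networks map five sensor readings to five advisory scores. Its properties state, for instance, that on one box of inputs the score of "clear of conflict" is not the largest, and that on another box it is not the smallest [13]. When a network violates such a property, we would like to *repair* it. Earlier work takes three routes.

1. *Retraining.* Training alternates with a search for counterexamples. Boetius et al. [3] prove termination in restricted settings, but not for general networks.

2. *Weight modification.* A solver searches for new weights in the given architecture [10, 23, 24]. Whether such weights exist is decidable, and Wurm [25] places this question in the class $\exists\forall\mathbb R$. A negative answer says nothing about larger networks.

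3. *Architecture extension.* Decoupled networks [22] and self-correcting layers [14] enlarge the model and give up continuity. Fu and Li [8] add a ReLU patch, so the result is still a ReLU network. They obtain a sound and complete method when the safe outputs form one convex polytope.

The ACAS Xu properties above have non-convex safe sets. This leaves a basic question: if the architecture may grow freely and time is unlimited, is there a sound, complete and terminating repair method for such specifications?

In this paper, we show that there is none, and we find exactly the dimensions in which one exists. Table 1 gives the classification.

| Specifications | Polynomial time | NP-complete | Undecidable |
|---|---|---|---|
| Extremal (ACAS Xu format) | $m=1$ or $n\le3$ | all other cases | $m\ge4$ and $n\ge5$ |
| Ordering | $m=1$ or $n\le2$ | $m\ge2$ and $n=3$ | $m\ge2$ and $n\ge4$ |
| Polyhedral | $m=1$ or $n=1$ | no other cases | $m\ge2$ and $n\ge2$ |

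*Table 1: Deciding whether a repair exists, for fixed numbers $m$ of inputs and $n$ of outputs. ACAS Xu has $(m,n)=(5,5)$. Its simplification HCAS, used in [8], has $(m,n)=(3,5)$.*

The closest earlier results come from topology. With arbitrary output sets in enough dimensions, undecidability follows readily from the word problem for groups, much as it does for distributed tasks [9]. Čadek et al. [5] reduced Hilbert's tenth problem to extending maps into $S^2$, and Franek and Krčál [7] applied this to robust satisfiability. We take from [5] the idea of encoding quadratic equations in $\pi_3(S^2)$. There the domain is an abstract complex with prescribed values on a subcomplex. Our domain must fit in $\mathbb R^4$, and only ten fixed output sets are available. Our second reduction uses Mihailova's subgroup [19] inside a braid group, an idea that appears in [15, 17].

Our contributions are as follows.

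- We prove that repairability is undecidable in the format and dimensions of ACAS Xu.
- We classify three specification languages in all dimensions, with a decision procedure for every decidable case.
- We show that parameter overhead has no computable bound, and that minimality and locality cannot be approximated.

## 2 Background

### 2.1 Correctness Specifications

The input domain is $X=[0,1]^m$ and outputs lie in $\mathbb R^n$. A *rule* is a pair $(P,Y)$, where $P\subseteq X$ is a closed convex polytope given by rational inequalities and $Y\subseteq\mathbb R^n$. A *specification* $\Phi$ is a finite set of rules. We write $f\models\Phi$ if $f(P)\subseteq Y$ for every rule. We consider three languages, each contained in the next.

- **Extremal.** Each $Y$ is one of the sets
$$\mathrm{NotMax}_i=\{y: y_i<\max_j y_j\},\qquad \mathrm{NotMin}_i=\{y:y_i>\min_jy_j\}.$$
- **Ordering** [14]. Each $Y$ is built from comparisons $y_i<y_j$ with "and" and "or".
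- **Polyhedral.** Each $Y$ is a Boolean combination of rational linear inequalities.

Output $i$ is *inner* on $P$ if both $\mathrm{NotMax}_i$ and $\mathrm{NotMin}_i$ hold there. When ties count as violations, nine of the ten ACAS Xu properties in [13] are extremal specifications.

### 2.2 Problem Definition

**Definition 1 (Repair).** Given a ReLU DNN $f$ and a specification $\Phi$, a *repair* is a ReLU DNN $\widehat f\models\Phi$. If one exists, $\Phi$ is *repairable*.

As in the area repair problem of [8], the architecture of $\widehat f$ is free. Repairability therefore does not depend on $f$. We call $\Phi$ *consistent* if every input has an output allowed by all rules that apply to it.

A repair algorithm is *sound* if every network it returns is a repair. It is *complete* if it returns a network whenever a repair exists, and *terminating* if it always halts.

### 2.3 From Networks to Continuous Maps

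In a *generalized specification*, each $P$ is compact and semialgebraic and each $Y$ is semialgebraic. All such sets are defined over $\mathbb Q$. A *solution* is a continuous map $X\to\mathbb R^n$ satisfying all rules. By Tietze's theorem, it suffices to define a solution on the union of the input sets.

We use two standard facts [2]. First-order statements over the reals are decidable. Also, a compact semialgebraic set has a computable semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices. We apply this to $\mathbb R^n$ by identifying it with the interior of a cube.

Let $Y$ be a union of open simplices of a triangulation $T$, and let $T'$ be the barycentric subdivision. The *core* $Y^*$ is the subcomplex of $T'$ formed by the simplices whose vertices all lie in $Y$. It is a compact subset of $Y$.

**Lemma 1.** *A specification is repairable if and only if it has a solution. In that case it has a repair with rational weights.*

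**Lemma 2.** *From a generalized specification $\{(P_i,Y_i)\}$ one can compute cores $Y_i^*$ and finite unions of full-dimensional boxes $P_i^+\supseteq P_i$ such that $\{(P_i,Y_i)\}$ has a solution if and only if $\{(P_i^+,Y_i^*)\}$ has one.*

Thus input sets can be replaced by boxes without changing the output sets. An open $Y_i$ can also be replaced by a finite union of boxes lying between $Y_i^*$ and $Y_i$.

## 3 Our Approach

We begin with an example, then describe the decision procedure and the two undecidability constructions.

### 3.1 Running Example

Let $\zeta=e^{2\pi\sqrt{-1}/3}$ and put
$$u(y)=\zeta y_1+\zeta^2y_2+y_3\in\mathbb C .$$
Then $u=0$ exactly when $y_1=y_2=y_3$. Let $J_k$ be the closed arc of the unit circle within angle $\pi/3$ of $\zeta^k$. We have $\operatorname{Re}(u\zeta^{-k})=\frac32y_k-\frac12(y_1+y_2+y_3)$. So for $u\ne0$,
$$y_k=\max(y_1,y_2,y_3)\iff u/|u|\in J_k. \tag{1}$$

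**Example 1.** Let $m=2$ and $n=4$. Require output 4 to be inner on the whole square. Cut the boundary into three closed arcs and impose $\mathrm{NotMax}_k$ on the $k$-th arc.

Each input lies on at most two arcs, so the specification is consistent. Suppose it has a solution. Since output 4 is inner, $u$ never vanishes, so its winding number on the boundary is $0$. Now parametrize the boundary by $\theta$ in the unit circle so that the $k$-th arc is $-J_k$. By (1), $u/|u|\ne-\theta$ everywhere on the boundary. The winding number is therefore $1$, and no repair exists.

With a fifth output and two more inputs, we will make such rules multiply winding numbers.

### 3.2 Deciding Repairability

Triangulate $X$ by a complex $K$ in which every input set is a subcomplex. For a closed simplex $\sigma$ of $K$, put
$$Y_\sigma=\bigcap\{Y:(P,Y)\in\Phi,\ \sigma\subseteq P\},$$
with $Y_\sigma=\mathbb R^n$ if no rule applies. A *choice* is a family of connected components $C_\sigma$ of $Y_\sigma$ such that $C_\tau\subseteq C_\sigma$ whenever $\tau\subseteq\sigma$. Every solution $f$ *follows* a choice, meaning that $f(\sigma)\subseteq C_\sigma$ for all $\sigma$.

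The next lemma is a form of classical obstruction theory.

**Lemma 3.** *Suppose the Hurewicz map $\pi_k(C_\sigma)\to H_k(C_\sigma)$ is bijective for all $\sigma$ and all $1\le k<m$. Then some solution follows the choice if and only if there is an integer chain map $\varphi$ from $K$ to $T'$ such that each $\varphi(\sigma)$ is supported in $C_\sigma^*$, and the coefficients of $\varphi(v)$ sum to $1$ for each vertex $v$.*

The condition on $\varphi$ is a system of linear equations over $\mathbb Z$. Our procedure guesses a choice and solves this system.

For extremal specifications, each $Y_\sigma$ has the form
$$Y(I,J)=\{y:\operatorname{argmax}y\subseteq I,\ \operatorname{argmin}y\subseteq J\}.$$

**Lemma 4.** *A nonempty $Y(I,J)$ is contractible unless $I=J\ne\{1,\dots,n\}$. In that case it is homotopy equivalent to the sphere $S^{|I|-2}$.*

### 3.3 Encoding Diophantine Equations

A *segment system* consists of finite sets $A,B\subset\mathbb C$ of rational points, subsets $A_1\subseteq A$ and $B_1\subseteq B$, and finitely many pairwise disjoint closed segments $e\subset\mathbb C^2$ with rational endpoints. A segment may be a single point. The system is *solvable* if there are integers $(p_\alpha)_{\alpha\in A}$ and $(q_\beta)_{\beta\in B}$, equal to $1$ on $A_1$ and $B_1$ respectively, with
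$$\sum_{(\alpha,\beta)\in e\cap(A\times B)}p_\alpha q_\beta=0\qquad\text{for every segment }e. \tag{2}$$

**Lemma 5.** *Solvability of segment systems is undecidable.*

Write inputs as $(z,w)\in\mathbb C^2=\mathbb R^4$. Given a segment system, choose the following data.

- Pairwise disjoint solid ellipsoids $E_e$ with boundaries $S_e$. The ellipsoid $E_e$ contains $e$ in its interior and contains no point of $(A\times B)\setminus e$.
- A square $Q\subset\mathbb C$ with a corner $o$, such that the ellipsoids lie in the interior of $Q\times Q$.
- Pairwise disjoint closed discs $D_c\subset\operatorname{int}Q$ of radius $\varepsilon$ around the points $c\in A\cup B$.

We require two things for all $\alpha\in A$ and $\beta\in B$. The set $D_\alpha\times D_\beta$ misses every $S_e$. No plane $\{z=c\}$ with $c\in D_\alpha$, or $\{w=c\}$ with $c\in D_\beta$, is tangent to any $S_e$.

Thin generic ellipsoids and a small $\varepsilon$ satisfy all these conditions. The conditions are open and first-order, so rational data can be found by search.

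Rescale $Q\times Q$ to be the input domain, and define the tubes
$$N_A=\bigcup_{\alpha\in A}D_\alpha\times Q,\qquad N_B=\bigcup_{\beta\in B}Q\times D_\beta .$$
Let $W$ be $Q\times Q$ with the relative interiors of $N_A$, $N_B$ and the ellipsoids removed.

**Specification 1** ($m=4$, $n\ge5$).

- (R1) On $W$ and on every $E_e$, all outputs $i\ge5$ are inner.
- (R2) On $W$, output 4 is inner.
- (R3) $\mathrm{NotMin}_4$ holds on $S_e\cap N_A$, and $\mathrm{NotMax}_4$ holds on $S_e\cap N_B$.
- (R4) For $k=1,2,3$, $\mathrm{NotMax}_k$ holds on $(\alpha-\varepsilon J_k)\times\{o\}$ for $\alpha\in A_1$, and on $\{o\}\times(\beta-\varepsilon J_k)$ for $\beta\in B_1$.

The unknowns in (2) will be the winding numbers of $u$ around the tubes. The left side of (2) will be a Hopf invariant on $S_e$.

**Lemma 6.** *Specification 1 has a solution if and only if the segment system is solvable.*

### 3.4 Encoding the Word Problem

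**The board.** Let $S$ be the unit sphere in $\{y\in\mathbb R^4:\sum y_i=0\}$. The planes $y_i=y_j$ triangulate $S$. There is a vertex $v_I$ for each nonempty proper subset $I\subset\{1,2,3,4\}$, namely the centered and normalized indicator vector of $I$. Simplices correspond to chains of subsets.

Call an open subset of $S$ *admissible* if it is a union of open simplices. The open star of a simplex is spherically convex and is defined by a conjunction of strict comparisons. Admissible sets are unions of stars, so they are defined by ordering constraints.

Let $\Pi=S\setminus\{v_{12}\}$, which is homeomorphic to $\mathbb R^2$. The line $\omega=\Pi\cap\{y_1=y_2\}$ splits it into the half-planes $\Pi_1=\{y_1>y_2\}$ and $\Pi_2=\{y_1<y_2\}$. Place *tokens* at $v_{13},v_{134},v_{14}$ in $\Pi_1$ and at $v_{23},v_{234},v_{24}$ in $\Pi_2$. Let $\Pi_0$ be $\Pi$ without these six points.

A *slide* moves a token along an edge to a vacant vertex. Three slides around the triangle $v_1v_{13}v_{134}$ exchange two tokens by a half twist. The same holds for the triangle $v_1v_{14}v_{134}$, and symmetrically in $\Pi_2$. Slides on these four triangles therefore realize every element of $\mathrm{Br}_3\times\mathrm{Br}_3$, where $\mathrm{Br}_3$ is the braid group on three strands.

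Fix $y_*\in\omega$. The group $\pi=\pi_1(\Pi_0,y_*)$ is free on loops $g_1,\dots,g_6$ around the tokens. We number them so that odd indices belong to $\Pi_1$ and even indices to $\Pi_2$. By Artin's theorem [12], $\mathrm{Br}_3\times\mathrm{Br}_3$ acts faithfully on $\pi$, each factor on its own three generators. Pure braids act trivially on $H_1(\Pi_0)$.

**The group.** The squares of the two standard generators of $\mathrm{Br}_3$ generate a free group $F=F(a,b)$ of pure braids. Fix a group $G=\langle a,b\mid r_1,\dots,r_l\rangle$ with undecidable word problem [16]. Mihailova's subgroup is
$$M=\langle(a,a),(b,b),(r_1,1),\dots,(r_l,1)\rangle\le F\times F.$$
It contains $(h,1)$ if and only if $h=1$ in $G$ [19, 16].

**The input surface.** Remove the interiors of disjoint rectangles, called *holes*, from the interior of $[0,1]^2$ to obtain a surface $\Sigma$. There are two special holes $H_0,H_1$, and two further holes for each generator of $M$. The two holes of a generator are joined by a rectangle, its *gate*, whose top and bottom sides lie on those holes. Gates are pairwise disjoint and meet no other boundary of $\Sigma$.

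Assign token positions $c(x)$ continuously to the points $x\in\Sigma$. Outside the gates the tokens are in their initial positions. Inside a gate, $c$ depends only on the horizontal coordinate and performs the generator from left to right. Each slide occupies one vertical strip, and it is preceded and followed by strips in which the tokens rest.

Given a word $h\in F$, put $\mu=(h,1)$ and $L=6|\chi(\Sigma)|+1$. Construct semialgebraic loops $\ell_j:\partial H_j\to\Pi_0$ that spell
$$\ell_0=(g_1\cdots g_6)^L,\qquad \ell_1=(\mu(g_1)\cdots\mu(g_6))^L .$$
Here $\ell_0$ is read in the boundary orientation of $\Sigma$ and $\ell_1$ in the opposite orientation. Each of the $12L$ factors is a loop that meets $\omega$ only at its endpoints. We call the boundary interval carrying a factor a *letter*.

**Specification 2.**

- (S1) On each closed strip, and on the closure of $\Sigma$ minus the gates, the output lies in $\Pi$ and avoids every point that a token visits over that set.
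- (S2) On $\partial\Sigma\setminus(\partial H_0\cup\partial H_1)$, the output lies in $\Pi_1$.
- (S3) Cut $\partial H_j$ into closed segments so short that $\ell_j$ maps each into an open star contained in $\Pi_0$. On each segment, the output lies in that star.

The input sets are finite unions of boxes and the output sets are admissible subsets of $\Pi$. All are computable from $h$.

**Lemma 7.** *A continuous map $\Sigma\to\Pi$ satisfying Specification 2 exists if and only if $\mu\in M$.*

## 4 Theoretical Results

We now state the main results. All proofs are in the Appendix.

### 4.1 Soundness and Completeness

**Theorem 1 (ACAS Xu Format).** *Fix $m,n\ge1$. Repairability of extremal specifications is decidable in polynomial time if $m=1$ or $n\le3$, undecidable if $m\ge4$ and $n\ge5$, and NP-complete otherwise.*

**Theorem 2 (Ordering and Polyhedral Specifications).** *Fix $m,n\ge1$.*

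1. *Repairability of ordering specifications is decidable in polynomial time if $m=1$ or $n\le2$, NP-complete if $m\ge2$ and $n=3$, and undecidable otherwise.*
2. *Repairability of polyhedral specifications is decidable in polynomial time if $m=1$ or $n=1$. Otherwise it is undecidable, even when all output sets are finite unions of closed boxes, or all are finite unions of open boxes.*

All lower bounds hold when the input sets are axis-parallel boxes.

**Corollary 1 (Complete Repair).** *A sound, complete and terminating repair algorithm exists exactly in the decidable cases of Table 1. In the other cases there is none even if $\Phi$ is promised to be consistent and $f$ violates only one rule.*

### 4.2 Parameter Overhead

**Corollary 2 (Uncomputable Overhead).** *In each undecidable case, no computable function of the length of a repairable $\Phi$ bounds the number of neurons in its smallest repair. This holds even with arbitrary real weights.*

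### 4.3 Minimality and Locality

Following the desiderata of [8], define the *change* of a repair as $\max_X\|\widehat f-f\|_\infty$, and its *footprint* as the volume of $\{x:\widehat f(x)\ne f(x)\}$.

**Theorem 3 (No Approximation).** *Fix $m,n\ge2$ and a rational $\kappa>1$. No algorithm, given $f$ and a repairable polyhedral specification, always returns a repair whose change is at most $\kappa$ times the infimum over all repairs. The same holds for the footprint. Both statements hold even if $f=0$, both infima are positive, and a constant repair is supplied.*

## 5 Discussion

### 5.1 Why Earlier Complete Methods Succeed

If every $Y_\sigma$ is nonempty and contractible, a solution can be built one simplex at a time. This covers consistent specifications with convex output sets, as in [8]. By Lemma 4 it also covers those that use only $\mathrm{NotMax}$ rules. Undecidability of the ACAS Xu format comes from constraining both ends of the ranking.

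Self-correcting layers [14] need only consistency, because they may be discontinuous. Changing to another continuous activation function does not help: by Lemma 1, an unrepairable specification has no continuous solution at all.

### 5.2 Scope

Our lower bounds are worst-case statements about specification languages over real inputs. They do not say that the ten published ACAS Xu properties are hard to satisfy. Strict inequalities are not essential, since compactness and scaling turn them into inequalities with any fixed margin. The polynomial-time and NP bounds concern deciding whether a repair exists. We do not claim matching bounds for constructing it.

## 6 Conclusion

We have determined, for three specification languages and all dimensions, when sound, complete and terminating repair of ReLU networks is possible. For the format and dimensions of ACAS Xu it is impossible. A sound method for this format must fail on some repairable specifications, run forever on some unrepairable ones, or return discontinuous models.

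## Appendix

### A.1 Proofs of Lemmas 1–4

We first prove a version of simplicial approximation.

**Claim.** *Let $f$ solve a generalized specification, and let $K$ be as in Section 3.2. Let $T$ triangulate a compact set containing $f(X)$, so that each output set meets it in a union of open simplices. Then there is a simplicial map $g$ from an iterated barycentric subdivision of $K$ to $T'$ with $g(\sigma)\subseteq Y_\sigma^*$ for all $\sigma\in K$.*

*Proof.* Let $\lambda_b$ be the barycentric coordinate of a vertex $b$ of $T'$. For $x\in\sigma$, the open simplex of $T$ containing $f(x)$ lies in $Y_\sigma$, and its barycenter $b$ has $\lambda_b(f(x))>0$. By compactness there is $\eta>0$ such that $\max_{b\in Y_\sigma}\lambda_b(f(x))\ge\eta$ for all $\sigma$ and all $x\in\sigma$.

Subdivide $K$ until every $\lambda_b\circ f$ varies by less than $\eta$ on each small simplex. For a vertex $v$ of the subdivision, let $\tau$ be the smallest simplex of $K$ containing it. Choose a vertex $g(v)\in Y_\tau$ with $\lambda_{g(v)}(f(v))\ge\eta$.

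Let $x$ lie in a small simplex contained in $\sigma$. The images of the vertices of this small simplex all have positive coordinate at $f(x)$, so they span a simplex of $T'$. They all lie in $Y_\sigma$, so that simplex lies in $Y_\sigma^*$. ∎

**Proof of Lemma 1.** Every repair is a solution. Conversely, apply the Claim with rational linear triangulations of $X$ and of a cube containing $f(X)$. The result is a rational continuous piecewise linear solution. Extend it to $\mathbb R^m$ by clipping inputs to $X$. Each output coordinate is a maximum of minima of its affine pieces, and so is computed by a ReLU DNN with rational weights (see [1]). ∎

**Proof of Lemma 2.** Compute semialgebraic triangulations $K$ and $T$. Let $\lambda_v$ be the barycentric coordinates of $K$. Define $r(x)$ to be the point whose coordinates are proportional to $\max(\lambda_v(x)-\frac1{m+2},0)$. Some coordinate of $x$ is at least $\frac1{m+1}$, so $r:X\to X$ is well defined, continuous and semialgebraic.

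The map $r$ sends the neighborhood $\{x:\lambda_v(x)<\frac1{m+2}\text{ for all }v\notin\sigma\}$ of $\sigma$ into $\sigma$. Hence, on a fine enough grid, the union $P_i^+$ of the cubes meeting $P_i$ satisfies $r(P_i^+)\subseteq P_i$. This condition is first-order, so we can search for such a grid.

If the original specification has a solution, take $g$ from the Claim. Then $g\circ r$ maps $P_i^+$ into $Y_i^*$. The converse is immediate. ∎

**Proof of Lemma 3.** Given a solution, apply the Claim to the rules $(\sigma,C_\sigma)$. Composing the chain map of $g$ with the subdivision chain map gives $\varphi$.

Conversely, order the vertices and regard $\varphi$ as taking values in singular chains. We build $f$ on successive skeleta, with $f(\sigma)\subseteq C_\sigma$. Along the way we modify $\varphi$, keeping $\varphi(\sigma)$ supported in $C_\sigma$. Before step $k$, we will have $\varphi=f_\#$ in dimensions below $k$.

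Let $\sigma$ be a $k$-simplex. If $k\le1$, then $f$ extends over $\sigma$ because $C_\sigma$ is nonempty and path-connected. If $k\ge2$, then $f_\#\partial\sigma=\partial\varphi(\sigma)$ bounds in $C_\sigma$. So $f$ extends by injectivity of the Hurewicz map in degree $k-1$. If $k=m$, we are done.

If $k<m$, we can arrange that $f_\#\sigma-\varphi(\sigma)=\partial d(\sigma)$ for some chain $d(\sigma)$ in $C_\sigma$. For $k=0$ this follows from path-connectedness. For $k\ge1$ the difference is a cycle. By surjectivity of the Hurewicz map, we can cancel its class by adding a sphere to $f$ inside $\sigma$.

Set $d=0$ in other dimensions and replace $\varphi$ by $\varphi+\partial d+d\partial$. This is a chain map with the required supports. It agrees with $f_\#$ through dimension $k$. ∎

**Proof of Lemma 4.** Suppose $i\in I\setminus J$, and pick $j\in J$. Raise $y_i$ continuously to $\max y+1$, and then lower $y_j$ to $\min y-1$. Both deformations stay in $Y(I,J)$, and they end in its convex subset $Y(\{i\},\{j\})$. So $Y(I,J)$ is contractible. The case $J\not\subseteq I$ is symmetric.

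If $I=J=\{1,\dots,n\}$, the set is $\mathbb R^n$. If $I=J$ is a proper subset, membership means that $(y_i)_{i\in I}$ is non-constant and every other coordinate lies strictly between its minimum and maximum. Moving the other coordinates to the mean of $(y_i)_{i\in I}$ is a deformation retraction onto a copy of $\mathbb R^I$ minus the diagonal. This is homotopy equivalent to $S^{|I|-2}$. ∎

### A.2 Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Integer solvability of systems of equations $x=1$, $x+x'=x''$ and $xx'=x''$ is undecidable [18]. Introduce a variable $x_1=1$ and use it to make every term a product of two variables. Remove minus signs using new variables $\bar x$ with $xx_1+\bar xx_1=0$. We obtain variables $x_1,\dots,x_r$, the condition $x_1=1$, and equations
$$\sum_{k\in I}x_{a(k)}x_{b(k)}=0 .$$
Number the terms $r+1,\dots,s$ so that the index sets $I$ are disjoint intervals. Put $a(k)=b(k)=k$ for $k\le r$.

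Start with $A=B=\{1,\dots,s\}$, $A_1=\{1\}$ and $B_1=\emptyset$. For each $I$, the segment from $(\min I,\min I)$ to $(\max I,\max I)$ imposes $\sum_{k\in I}p_kq_k=0$. It remains to impose
$$p_k+q_{a(k)}=0,\qquad p_{b(k)}+q_k=0\qquad(1\le k\le s).$$
With $x_v=p_v$ for $v\le r$, these say exactly that $p_k=x_{a(k)}$ and $q_k=-x_{b(k)}$.

We impose each equation $p_\alpha+q_\beta=0$ in turn. Add new points $\alpha'\in A_1$ and $\beta'\in B_1$, and the segment from $(\alpha,\beta')$ to $(\alpha',\beta)$. We require three conditions.

1. The points $\alpha'$ and $\beta'$ lie outside the respective coordinate projections of the old segments. Then no new point of $A\times B$ lies on an old segment.
2. The point $\alpha'$ lies on no line through $\alpha$ and another old point of $A$. Then the new segment meets $A\times B$ only at its endpoints.
3. The interior of the new segment misses the old segments.

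The first two conditions exclude semialgebraic sets of pairs $(\alpha',\beta')$ of dimension at most three. For the third, a point of an old segment and a parameter in $(0,1)$ on the new segment determine $(\alpha',\beta')$. So it excludes a set of dimension at most two. A suitable rational pair in $\mathbb C^2$ therefore exists and can be found by search. ∎

**Proof of Lemma 6.** Put $t(y)=y_4-\frac13(y_1+y_2+y_3)$. Then $(u,t)\in\mathbb C\times\mathbb R$ vanishes exactly when $y_1=\dots=y_4$.

We use the classical fact that the Hopf invariant is an isomorphism $\pi_3(S^2)\to\mathbb Z$. For a smooth map, it equals the linking number of the preimages of two regular values [4, 20].

*Step 1: model maps.* Given integers $(p_\alpha)$, choose a smooth $U:Q\to\mathbb C$ with these properties.

- Its zeros are nondegenerate and lie in the interiors of the discs $D_\alpha$, $\alpha\in A$, with signed count $p_\alpha$ in $D_\alpha$.
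- $U(o)=1$, and $U(z)=z-\alpha$ on $D_\alpha$ whenever $p_\alpha=1$.

A product of factors $z-c$ and $\overline{z-c}$, times the exponential of a suitable smooth function, has these properties. Choose $V$ in the same way for $(q_\beta)$. Let $\psi_A\ge0$ be smooth and positive exactly on the interiors of the $D_\alpha$, $\alpha\in A$, and define $\psi_B$ likewise. Put
$$F_{p,q}(z,w)=\big(U(z)V(w),\ \psi_A(z)-\psi_B(w)\big).$$

On $S_e$, the tubes $N_A$ and $N_B$ are disjoint. So on $S_e$ the second coordinate is positive where $U(z)=0$ and negative where $V(w)=0$. Thus $F_{p,q}$ normalizes to a map $S_e\to S^2$.

The preimage of the north pole consists of the circles $S_e\cap\{z=c\}$ with $U(c)=0$. The preimage of the south pole consists of the circles $S_e\cap\{w=c'\}$ with $V(c')=0$. Both poles are regular values, by nondegeneracy and non-tangency. Multiplication by a nonzero complex number preserves orientation, so each circle counts with the sign of its zero.

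These circles bound flat complex discs in $E_e$. The discs for $c$ and $c'$ meet once, positively, if $(c,c')\in E_e$, and are disjoint otherwise. This intersection number is the linking number of the circles. For $(c,c')\in D_\alpha\times D_\beta$, we have $(c,c')\in E_e$ exactly when $(\alpha,\beta)\in e$. Summing gives
$$\operatorname{Hopf}(F_{p,q}|_{S_e})=\pm\sum_{(\alpha,\beta)\in e\cap(A\times B)}p_\alpha q_\beta. \tag{3}$$

*Step 2: from integers to a solution.* Let $(p,q)$ solve the segment system. Set $(u,t)=F_{p,q}$ on $W$ and on the spheres $S_e$. By (3), it extends over each $E_e$ without zeros. Define $y_1,y_2,y_3$ by the value of $u$ and the condition $y_1+y_2+y_3=0$. Put $y_4=t$, and $y_i=t/4$ for $i\ge5$. We check the rules.

- (R1) holds because $t/4$ is the mean of $y_1,\dots,y_4$, which are not all equal.
- (R2) holds because $t=0$ and $u\ne0$ on $W$.
- (R3) holds on $S_e\cap N_A$ because $t\ge0$ and $(u,t)\ne0$ there, so $y_4>\min(y_1,y_2,y_3)$. The case of $N_B$ is symmetric.
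- (R4) holds by (1), because $u/|u|\in-J_k$ on the relevant arc and $J_k\cap(-J_k)=\emptyset$.

*Step 3: from a solution to integers.* Any solution gives a pair $(u,t)$ with three properties.

- (a) $u\ne0$ on $W$, since the maximum and the minimum are attained only among outputs $1,2,3$.
- (b) $(u,t)\ne0$ on each $E_e$, by (R1).
- (c) At zeros of $u$ on $S_e$, we have $t>0$ in $N_A$ and $t<0$ in $N_B$, by (R1) and (R3).

Let $p_\alpha$ and $q_\beta$ be the winding numbers of $u$ on $\partial D_\alpha\times\{o\}$ and $\{o\}\times\partial D_\beta$. As in Example 1, (R4) makes them equal to $1$ on $A_1$ and $B_1$. We show that $(u,t)$ and $F_{p,q}$ are homotopic as maps $S_e\to(\mathbb C\times\mathbb R)\setminus\{0\}$. Then (b) and (3) give (2).

By non-tangency, each nonempty set $S_e\cap(D_\alpha\times Q)$ is a circle bundle over $D_\alpha$. It is thus a solid torus, and a section is a meridian disc. The same holds for the sets $S_e\cap(Q\times D_\beta)$. These tori are disjoint, and $S_e\cap W$ is the exterior of the link formed by their central circles.

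Remove from $D_\alpha\times Q$ the interiors of $N_B$ and of all ellipsoids. The remainder is a fiber bundle over $D_\alpha$. Its fiber is a square minus the interiors of finitely many disjoint closed ellipses, so it is path-connected. Any two sections are therefore homotopic through sections. In particular, the meridian disc is homotopic to the section $z\mapsto(z,o)$. Over $\partial D_\alpha$ this homotopy stays in $W$.

Hence both $u$ and $UV$ have winding number $p_\alpha$ on that meridian. The same argument applies to each $\beta$. Meridians generate the first homology of a link exterior, so $u$ and $UV$ are homotopic as maps $S_e\cap W\to\mathbb C\setminus\{0\}$. Interpolate the second coordinates linearly.

It remains to extend this homotopy over the solid tori. On a torus in $N_A$, both maps avoid the ray $\{0\}\times(-\infty,0]$, by (c) and Step 1. So does the homotopy on its boundary. The complement of this ray is contractible, so the homotopy extends. For tori in $N_B$, use the opposite ray. ∎

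### A.3 Proof of Lemma 7

The tokens stay in the interiors of two closed discs disjoint from $\omega$. Hence
$$\{(x,y):x\in\Sigma,\ y\in\Pi\setminus c(x)\}$$
is a fiber bundle over $\Sigma$, with local trivializations that are the identity outside these discs. Transport along a path with ends outside the gates acts on $\pi$ by the braid traced along the path. This braid lies in $M$, because $c$ factors through a wedge of circles with one circle per gate.

*Suppose $\mu\in M$.* The complement of the gates in $\Sigma$ is connected. So there is a path from $\partial H_0$ to $\partial H_1$ with transport $\mu$. We may assume that it crosses gates along distinct horizontal segments, has finitely many transverse double points, and otherwise avoids $\partial\Sigma$.

We make the path simple. At the last passage through a double point, push the other strand alongside the remaining part of the path and around $H_1$. This removes one double point and creates none. It preserves the transport, because $c$ extends constantly over $H_1$. Repeating gives a simple arc that still crosses gates horizontally.

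Thicken the arc to a thin band, with vertical cross-sections inside the gates. Put $f=y_*$ off the band. On the cross-sections, let $f$ be a continuous family of loops based at $y_*$, starting with a representative of $(g_1\cdots g_6)^L$.

While the tokens rest, the loop may be deformed freely in their complement. Before each slide, push it off the edge about to be used. This is possible because one end of that edge is vacant. Keep the loop fixed during the slide. The resulting map satisfies (S1), and its last loop represents $\mu((g_1\cdots g_6)^L)$.

Thus $f|_{\partial H_j}$ is homotopic to $\ell_j$ in $\Pi_0$. Insert these homotopies in collars to obtain (S3). In collars of the other boundary components, move $y_*$ slightly into $\Pi_1$ to obtain (S2).

*Suppose $f$ satisfies Specification 2.* Stars are convex, so (S3) implies that $f|_{\partial H_j}$ is homotopic to $\ell_j$ in $\Pi_0$. From now on we retain only (S2) and the condition $f(x)\in\Pi\setminus c(x)$. Both are open conditions.

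After a change in collars and a small perturbation, $f$ spells the prescribed letters on $\partial H_0\cup\partial H_1$ and is transverse to $\omega$. Then $f^{-1}(\omega)$ consists of circles and of $6L$ disjoint arcs joining the endpoints of the letters.

Cut $\Sigma$ along these arcs, but not along the circles. For a resulting piece $R$, let $d(R)\ge1$ be its number of letters. We have $\sum_Rd(R)=12L$ and $\sum_R\chi(R)=\chi(\Sigma)+6L$. Therefore
$$\sum_R\big(d(R)-2\chi(R)\big)=2|\chi(\Sigma)|. \tag{4}$$

Over a piece that is a disc, the bundle is trivial, so the boundary loop is null-homotopic in the fiber. The cutting arcs map into the contractible line $\omega$. A disc with one letter is therefore impossible, since every letter is nontrivial in $\pi$.

Call a disc with two letters a *rectangle*. Rectangles contribute zero to (4). Every other piece has $\chi\le0$ or is a disc with $d\ge3$, so it contributes at least $d/3$. Hence at most $6|\chi(\Sigma)|<L$ letters lie outside rectangles. One of the $L$ blocks $g_1,\dots,g_6$ on $\partial H_0$ therefore lies entirely in rectangles.

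Consider the rectangle containing the letter $g_i$ of this block. Its two cutting arcs, directed away from that letter, have the same transport $\theta_i\in M$. Its other letter, read in the boundary orientation, equals $\theta_i(g_i)^{-1}$ in $\pi$. This has homology class $-[g_i]$, because $\theta_i$ is pure. The only letters with that class lie on $\partial H_1$ and equal $\mu(g_i)^{-1}$. So $\theta_i(g_i)=\mu(g_i)$.

Consecutive rectangles share a cutting arc, so $\theta_1=\dots=\theta_6$. This element of $M$ agrees with $\mu$ on all generators of $\pi$. The action is faithful, and hence $\mu\in M$. ∎

### A.4 Proofs of Theorems

**Proof of Theorems 1 and 2.** Lower bounds pass to larger $m$ by taking the product of each input set with a cube. For ordering and polyhedral specifications they also pass to larger $n$, by adding outputs that are unconstrained or confined to a fixed interval.

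*Undecidability.* Lemmas 5 and 6, followed by Lemmas 2 and 1, prove the extremal case for $m=4$ and every $n\ge5$.

For ordering specifications, replace each output set of Specification 2 by the non-constant vectors of $\mathbb R^4$ whose centered normalization lies in it. Lemmas 7 and 1 give undecidability for $(m,n)=(2,4)$.

For polyhedral specifications, identify $\Pi$ with $\mathbb R^2$ by stereographic projection. The output sets become open semialgebraic sets, and Lemma 2 replaces them by finite unions of open or of closed boxes. This gives undecidability for $(2,2)$, with full-dimensional input boxes.

*Polynomial time.* For fixed $m$, triangulating the arrangement of the input inequalities gives $K$ in polynomial time. For fixed $n$, the arrangement of the output inequalities gives the components of all $Y_\sigma$, and the inclusions between them, in polynomial time.

If $m=1$, every choice is followed by a solution, because components are path-connected. Dynamic programming along the interval decides whether a choice exists.

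The remaining cases are polyhedral with $n=1$, ordering with $n\le2$, and extremal with $n\le3$. In each, all components are contractible, so again every choice is followed by a solution. Moreover, the components of each $Y_\sigma$ can be linearly ordered so that the maps $\iota$ induced by inclusions are monotone. In the first two cases, order them by $y_1$ and by $y_1-y_2$ respectively. In the third, Lemma 4 shows that the disconnected sets are the $Y(I,I)$ with $|I|=2<n$. No two of these are nested, so each $\iota$ is constant or the identity.

We now use the standard propagation for ordered domains (compare [6]). Reject if some $Y_\sigma$ is empty. Otherwise start with the lowest component at each simplex. Whenever $\tau\subseteq\sigma$ and $\iota(C_\tau)<C_\sigma$, advance $C_\tau$. Whenever $\iota(C_\tau)>C_\sigma$, advance $C_\sigma$. By monotonicity, the current family never exceeds any valid choice. After polynomially many steps we either reach a choice or exhaust a list, in which case no choice exists.

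*Membership in NP.* For ordering specifications with $n=3$, each $Y_\sigma$ is $\mathbb R^3$ or is homeomorphic to the product of $\mathbb R^2$ with an open subset of a circle. Its components are contractible or homotopy equivalent to $S^1$. By Lemma 4, the same holds for extremal specifications with $n=4$. Such spaces satisfy the hypothesis of Lemma 3 for every $m$.

For extremal specifications with $m\le3$, components may also be homotopy equivalent to higher spheres. These satisfy the hypothesis in degrees $1$ and $2$, which is all that is needed.

In all these cases $T$ can be chosen to depend only on $n$. Guess a choice, and solve the integer linear system of Lemma 3 in polynomial time [11].

*NP-hardness.* Let $m=2$. We reduce from positive planar 1-in-3-SAT with a rectilinear drawing, which is NP-complete [21]. Draw each clause as a thin rectangle. Draw each variable as a connected union of axis-parallel segments that touches the boundary of each of its clauses at one point. There are no other intersections.

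On the whole drawing, require all outputs $i\ge4$ to be inner. In the ordering case $n=3$, require instead that $y_1,y_2,y_3$ are not all equal. Either way $u\ne0$, and the extreme values are attained only among the first three outputs. On each variable, require output 3 to be inner. This leaves two possibilities: $y_1>y_3>y_2$, called value $1$, and $y_2>y_3>y_1$, called value $0$. The value is constant on each variable.

On the boundary of each clause, insert three extra points alternating with the three contact points. Impose $\mathrm{NotMax}_3$ and $\mathrm{NotMin}_3$ alternately on the six closed arcs between these points. Each of the six points then has a value. Force the extra points to have values $1,0,0$, using $\mathrm{NotMax}_2$ for value $1$ and $\mathrm{NotMax}_1$ for value $0$.

The two values correspond to sectors centered at $\arg u=\pm\pi/2$. To compute the winding number we may move $u$ to these centers at the six points. On a $\mathrm{NotMax}_3$ arc, $u$ avoids the positive real axis. If the arc runs from value $b$ to value $b'$, the argument changes by $\pi(b-b')$. On a $\mathrm{NotMin}_3$ arc, $u$ avoids the negative real axis and the change is $\pi(b'-b)$.

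So the winding number around a clause with variable values $b_1,b_2,b_3$ is $\pm(b_1+b_2+b_3-1)$. A solution forces it to vanish. Conversely, a satisfying assignment defines $u$ on the variables and arcs with winding number zero around every clause. Then $u$ extends over the rectangles without zeros. Taking $y_1+y_2+y_3=0$ and $y_i=0$ for $i\ge4$ gives a solution. ∎

**Proof of Corollary 1.** Whether a given rational network satisfies $\Phi$ is a first-order statement. In a decidable case, first decide repairability. If the answer is yes, enumerate rational networks until one satisfies $\Phi$. This ends by Lemma 1. Conversely, a sound, complete and terminating algorithm decides repairability.

Suppose such an algorithm exists under the two promises. Consistency is decidable and is necessary for repairability, so we test it first. Then we add the rules of $\Phi$ one at a time, calling the algorithm whenever the current network violates the new rule. All calls succeed exactly when $\Phi$ is repairable, so repairability is again decidable. ∎

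**Proof of Corollary 2.** For each $s$, the existence of a network with at most $s$ neurons and real weights that satisfies $\Phi$ is a first-order statement over the reals. A computable bound on $s$ would therefore decide repairability. ∎

**Proof of Theorem 3.** Let $\Psi$ be an instance from the undecidability proof of Theorem 2(2). Its input boxes are full-dimensional and its output sets are bounded. After affine changes of coordinates, its output sets lie in $(\frac12,1)^n$ and its input sets lie in $[0,\delta]^m$, where $(2\delta)^m<1/\kappa$.

Let $Z=\{y:\|y\|_\infty>\kappa\}$. Define $\Phi$ by replacing each output set $Y$ of $\Psi$ with $Y\cup Z$ and adding the rule $(X,(-1,1)^n\cup Z)$. Let $f=0$. Any constant in $Z$ is a repair. Both infima are positive, since every repair has norm above $\frac12$ on a fixed full-dimensional box.

As $X$ is connected, a repair either maps all of $X$ into $Z$, or maps all of $X$ into $(-1,1)^n$ and satisfies $\Psi$. A repair of the first kind has change greater than $\kappa$ and footprint $1$.

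Suppose $\Psi$ is repairable. Clip a solution to a closed cube inside $(-1,1)^n$ that contains its values on the input sets. Multiply it by a cutoff with values in $[0,1]$ that equals $1$ on $[0,\delta]^m$ and $0$ outside $[0,2\delta]^m$. Apply Lemma 1, with extra rules requiring values in $(-1,1)^n$ everywhere and the value $0$ outside $[0,2\delta]^m$. We obtain a repair of $\Phi$ with change less than $1$ and footprint less than $1/\kappa$.

Hence, for either objective, a $\kappa$-approximate repair is of the second kind exactly when $\Psi$ is repairable. Evaluating it at one point would decide this, contradicting Theorem 2. ∎
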